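# SPURIOUS ATTRACTORS OF SGD IN RELU AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a representation keep improving once the unsupervised loss is optimal? A recent theorem shows that it does for a minimal-width ReLU autoencoder on four well-separated Gaussian clusters: SGD with small step size $\eta$, started near the global minimizers, aligns the neurons with the cluster means in $O(\eta^{-2})$ steps. We prove a lower bound for the same model with $2r$ clusters on orthogonal axes. Let $r/4$ be a power of $8$, let the cluster width $\sigma$ be small, and let the ambient dimension be at least a large multiple of $\sigma^{-3}$. From an open set of initializations, with high probability, every neuron has cosine at most $2/\sqrt r+\varepsilon$ with every cluster mean for $e^{\Omega(1/\eta)}$ steps. No global minimizer has alignment below $1/\sqrt r$, so this is tight up to a factor of two. SGD can also damage the representation. It can start from features on which a linear probe solves an XOR-type task almost perfectly, and move to features on which every linear probe is almost uncorrelated with the label. The attractors are explicit weighing matrices over finite fields. Weaker spurious attractors exist for every $r\ge7$, again for small $\sigma$ and large dimension.

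## 1 INTRODUCTION

When a loss has a manifold of global minimizers, gradient noise moves SGD along it on the time scale $\eta^{-2}$ (Blanc et al., 2020; Li et al., 2022). Anonymous (2026) showed that this motion can learn useful features without labels. Their model is a tied-weight ReLU autoencoder trained on a Gaussian mixture with means $\pm\mu_1,\pm\mu_2$. The loss does not depend on the orientation of the neurons in the signal plane. For well-separated clusters, SGD nevertheless rotates every initial orientation, except one unstable equilibrium, onto the mean directions. That orientation also optimizes their error bound for a linear probe on the XOR task.

Their reduction of SGD to a flow is proved for any number $r$ of orthogonal pairs of means, and their experiment with $r=3$ again shows alignment. Their convergence theorem, however, uses that the flow is one-dimensional when $r=2$. For larger $r$ the flow lives on the orthogonal group $\mathrm O(r)$, and its attractors were not determined. ***Is alignment a general effect of SGD in this model?***

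> How far from the cluster means can the selected features be, for how long, and at what cost to a downstream task?

**Main technical contributions.** Throughout, the width is minimal and the step size is small. The lower bounds assume well-separated clusters and large ambient dimension. Section 2 gives the model.

(A) In Section 3, we show that for $r=32,256,2048,\dots$ SGD has an attractor whose alignment is within a factor of two of the worst possible. SGD stays near it for exponentially many steps. For every $r\ge7$ there is an attractor at which all but at most twelve neurons are at least $60^\circ$ from every mean.

(B) For the first family and any balanced XOR-type labeling, we can choose the attractor so that every linear probe has zero correlation with the label and error at least $1/16$. Almost every nearby orientation admits a probe whose error vanishes with the cluster width. Late-stage SGD can therefore remove linearly accessible label information.

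(C) In Section 4, we explain the mechanism. In high dimension the drift pins cluster centers to the activation boundaries of neurons. We construct orthogonal matrices whose zero entries leave no direction of motion, although a quarter of their entries are nonzero.

## 2 GLOBAL MINIMA AND THE QUALITY OF THEIR FEATURES

### 2.1 Autoencoder and training setup

We use the $2r$-component model of Anonymous (2026, Appendix D.1), with unit means and isotropic noise:
$$x\sim\frac1{2r}\sum_{i=1}^r\big[\mathcal N(e_i,\sigma^2I_d)+\mathcal N(-e_i,\sigma^2I_d)\big].$$
Let $Q=[e_1,\dots,e_r]$, and write $x=(z,\xi)$ with $z=Q^\top x$. The signal variance is $\lambda_s=\sigma^2+1/r$. For $W=[w_1,\dots,w_{2r}]\in\mathbb R^{d\times2r}$ and $\phi(t)=\max(t,0)$, set
$$\ell(W;x)=\tfrac12\|x-W\phi(W^\top x)\|^2+\tfrac\lambda2\|W\|^2,\qquad L=\mathbb E\,\ell,\qquad g=\nabla_W\ell .$$
We assume $\sigma^2<\lambda<1/r$ and put $\rho^2=1-\lambda/\lambda_s\ge1-r\lambda$. SGD is $W_{k+1}=W_k-\eta g(W_k;x_k)$ with independent samples.

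Matrix norms are Frobenius norms. Scalar functions act entrywise, and $\circ$ is the entrywise product. We write $J$ for an all-ones matrix and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero.

### 2.2 Minimizers, alignment and linear probes

**Fact 2.1** (Anonymous, 2026, Proposition B.6). *Up to a permutation of the neurons, the global minimizers of $L$ form the manifold*
$$\mathcal M=\{v(R):R\in\mathrm O(r)\},\qquad v(R)=\rho\,[QR,-QR].$$

Define the alignment of a neuron by $\operatorname{al}(w)=\max_{i\le r}|\langle w,e_i\rangle|/\|w\|$. On $\mathcal M$, every neuron has alignment in $[1/\sqrt r,1]$.

A *balanced XOR-type labeling* gives both clusters $\pm e_i$ the label $Y_i\in\{\pm1\}$, with $\sum_iY_i=0$. For $r=2$ this is the XOR task. A linear probe is a score $\langle\beta,\phi(W^\top x)\rangle+\beta_0$, and it predicts $+1$ exactly when the score is positive. Let $\operatorname{Err}(W)$ be the infimum of the classification error over all probes. Let $\operatorname{Corr}(W)$ be the supremum of the correlation between a nonconstant score and the label $Y$.

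**Proposition 2.2** (Generic minimizers give good features). *For Haar-almost every $R$ there is $c>0$, independent of $\sigma$ and $d$, such that $\operatorname{Err}(v(R))\le2^{r/2}e^{-c/\sigma^2}$. Moreover, $\operatorname{Corr}(v(R))\to1$ as $\sigma\to0$.*

The proof is in Appendix E.

## 3 MAIN RESULT: A LOWER BOUND FOR FEATURE ALIGNMENT BY SGD

**Theorem 3.1** (Nearly worst-case attractors). *Let $r=4m$, where $m\ge8$ is a power of $8$. Fix $\lambda\in(0,1/r)$, $\varepsilon\in(0,1/16)$ and a balanced XOR-type labeling. There are a matrix $R_*\in\mathrm O(r)$ with entries in $\{0,\pm2/\sqrt r\}$, and constants $\delta,\sigma_0,C_0>0$ depending only on $(r,\lambda,\varepsilon)$, with the following property.*

*For every $\sigma\in(0,\sigma_0]$ and $d\ge C_0\sigma^{-3}$, there are $T,c,\eta_0>0$ and an open set $\mathcal U\subset\mathbb R^{d\times2r}$ containing $\{v(R):R\in\mathrm O(r),\ \|R-R_*\|\le\delta\}$. For all $W_0\in\mathcal U$ and $\eta<\eta_0$, with probability at least $1-e^{-c/\eta}$:*

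1. **(No alignment.)** *For all $k\le e^{c/\eta}$, every neuron of $W_k$ has alignment at most $2/\sqrt r+\varepsilon$.*
2. **(Attraction and failure of probes.)** *For all $T\eta^{-2}\le k\le e^{c/\eta}$,*
$$\|W_k-v(R_*)\|\le\varepsilon\sigma,\qquad \operatorname{Corr}(W_k)\le\varepsilon,\qquad \operatorname{Err}(W_k)\ge\tfrac1{16}-\varepsilon .$$

The radius $\delta$ does not depend on $\sigma$. We can therefore fix a generic orientation in the basin and then apply Proposition 2.2.

**Corollary 3.2** (SGD can degrade the representation). *In Theorem 3.1, take $W_0=v(R_0)$. For almost every $R_0$ with $\|R_0-R_*\|\le\delta$, all sufficiently small $\sigma$, all $d\ge C_0\sigma^{-3}$ and all $\eta<\eta_0$, the following holds with probability at least $1-e^{-c/\eta}$.*

| | $k=0$ | $T\eta^{-2}\le k\le e^{c/\eta}$ |
|---|---|---|
| $\operatorname{Corr}(W_k)$ | $\ge1-\varepsilon$ | $\le\varepsilon$ |
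| $\operatorname{Err}(W_k)$ | $\le\varepsilon$ | $\ge1/16-\varepsilon$ |

Population gradient flow does not move from this initialization. The degradation is caused by gradient noise alone.

Alignment already fails with fourteen clusters.

**Theorem 3.3** (Spurious attractors for every $r\ge7$). *Fix $r\ge7$, $\lambda\in(0,1/r)$ and $\varepsilon>0$. For all $\sigma\le\sigma_0(r,\lambda)$ and $d\ge d_0(r,\lambda,\sigma,\varepsilon)$, there are $c,\eta_0>0$ and an open set $\mathcal U$ meeting $\mathcal M$ with the following property. If $W_0\in\mathcal U$ and $\eta<\eta_0$, then with probability at least $1-e^{-c/\eta}$, at least $14\lfloor r/7\rfloor$ of the $2r$ neurons have alignment at most $1/2+\varepsilon$ for all $k\le e^{c/\eta}$.*

For $r=2$, the separation required by Anonymous (2026, Theorem 3.1 and Lemma D.13) does not depend on $d$. Theorem 3.3 shows that no such alignment theorem holds for any $r\ge7$.

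## 4 PROOF OUTLINE: FROM RIGID ZERO PATTERNS TO LONG-LIVED ATTRACTORS

**The drift.** For $v\in\mathcal M$, let $H_v$ and $\Sigma_v$ be the Hessian of $L$ and the covariance of $g(v;x)$ on the normal space. Let $\Pi_v$ solve $H_v\Pi_v+\Pi_vH_v=\Sigma_v$. Extend $v(\cdot)$ linearly to all $r\times r$ matrices. In the coordinate $R$, the effective drift of Anonymous (2026) is the tangent field $D$ given by
$$\langle D(R),X\rangle=-\frac1{4\rho^2}\operatorname{Tr}\big[(\nabla^\perp_{v(X)}H)\,\Pi_{v(R)}\big],\qquad X\in T_R\mathrm O(r).\tag{1}$$
Here $\nabla^\perp$ is the covariant derivative in the normal bundle.

Put $\psi(t)=\mathbb E|\mathcal N(t,\sigma^2)|$ and $h_0=\sigma^2+2(\lambda-\sigma^2)/\rho^2\ge\lambda$. Define
$$K(R)=r(\lambda_s+h_0)I+\operatorname{off}\big(\psi(R)^\top\psi(R)\big),\qquad F(R)=\log\det K(R).$$

**Lemma 4.1** (Drift in high dimension). *We have $K(R)\succeq r\lambda I$ and $D=\omega\operatorname{grad}F+D_B$. Here $\omega\ge(d-r)\sigma^2\lambda/16$ is a constant, and $\|D_B\|\le c_r/\sigma$ with $c_r$ depending only on $r$.*

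**The attractors.** As $\sigma\to0$, the function $\psi$ tends to $|t|$, so $F$ develops a kink wherever $R_{ij}=0$. This is the condition that the cluster center $e_i$ lies on the activation boundary of neuron $j$. We look for a point that cannot be left without moving off one of these kinks.

Call $R\in\mathrm O(r)$ *rigid* if no nonzero $X\in T_R\mathrm O(r)$ vanishes on all the zero entries of $R$.

**Lemma 4.2** (Rigid weighing matrices).

*(a) Let $r=4m$, where $m\ge8$ is a power of $8$. Partition $\{1,\dots,r\}$ into groups of four, and let $E_{ij}=1$ if $i,j$ share a group and $E_{ij}=0$ otherwise. There is a rigid symmetric $R_*\in\mathrm O(r)$ with $|R_*|=S/\sqrt m$, where $S$ is a $0/1$ matrix satisfying*
$$SE=ES=J,\qquad S^\top S=mI+\tfrac m4(J-E).\tag{2}$$

*(b) The circulant $R_7$ with first row $\frac12(-1,1,1,0,1,0,0)$ is orthogonal and rigid. Any two of its columns have exactly two nonzero positions in common.*

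The regularity of these supports makes the kinks attracting.

**Lemma 4.3** (Restoring drift).

*(a) For $R_*$ as in Lemma 4.2(a), there are $c_*,\delta_*,\sigma_*>0$, depending only on $(r,\lambda)$, such that*
$$\langle\operatorname{grad}F(R),\Delta\rangle\le-c_*\|\Delta\|\min(1,\|\Delta\|/\sigma),\qquad\Delta=R-R_*,$$
*whenever $\sigma\le\sigma_*$ and $\|\Delta\|\le\delta_*$.*

*(b) For $\sigma\le\sigma_0(r,\lambda)$, any direct sum of copies of $R_7$ and an identity matrix is a nondegenerate local maximum of $F$.*

**From the drift to SGD.** The reduction theorem of Anonymous (2026) covers $O(\eta^{-2})$ steps. To reach exponential times we work directly with the discrete iterates.

**Lemma 4.4** (Exponential persistence). *Let $R_*\in\mathrm O(r)$ and $0<\delta_1\le\delta$. Suppose that $\langle D(R),R-R_*\rangle<0$ whenever $\delta_1\le\|R-R_*\|\le2\delta$. Then there are $T,c,\eta_0>0$ and an open neighborhood $\mathcal U$ of $\{v(R):R\in\mathrm O(r),\ \|R-R_*\|\le\delta\}$ such that, for $W_0\in\mathcal U$ and $\eta<\eta_0$, with probability at least $1-e^{-c/\eta}$,*
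$$\|W_k-v(R_*)\|\le\begin{cases}4\delta&\text{for all }k\le e^{c/\eta},\\ 4\delta_1&\text{for all }T\eta^{-2}\le k\le e^{c/\eta}.\end{cases}$$

Finally, $ES=J$ implies that each neuron of $v(R_*)$ has the same response distribution on every group of clusters. This defeats linear probes.

**Lemma 4.5** (Probes near the attractor). *Let $R_*$ be as in Lemma 4.2(a), and let the balanced labeling be constant on groups. For every $\varepsilon\in(0,1)$ there is $\varepsilon'\in(0,\varepsilon]$, depending only on $(r,\lambda,\varepsilon)$, such that $\|W-v(R_*)\|\le\varepsilon'\sigma$ implies $\operatorname{Corr}(W)\le\varepsilon$ and $\operatorname{Err}(W)\ge1/16-\varepsilon$.*

*(Proof of Theorem 3.1).* Each label occurs on $2m$ axes, and $4$ divides $2m$. So we can choose groups on which the label is constant. Take $R_*$ from Lemma 4.2(a), and set
$$\delta=\min\{\delta_*/2,\ \varepsilon\sqrt{1-r\lambda}/8\},\qquad\delta_1=\varepsilon'\sigma/4 .$$
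Choose $\sigma_0<\min(\sigma_*,\delta,\sqrt\lambda)$. For $\delta_1\le\|\Delta\|\le2\delta$, Lemmas 4.1 and 4.3 give
$$\langle D(R),\Delta\rangle\le\|\Delta\|\Big(-\frac{c_*\varepsilon'\lambda(d-r)\sigma^2}{64}+\frac{c_r}\sigma\Big).$$
This is negative for $d\ge C_0\sigma^{-3}$ with $C_0$ large, so Lemma 4.4 applies. Moving a vector of norm $\rho$ by at most $4\delta$ changes its direction by at most $8\delta/\rho\le\varepsilon$. This proves part 1. Part 2 follows from Lemma 4.5. □

*(Proof of Theorem 3.3).* Let $R_*$ be the direct sum of $\lfloor r/7\rfloor$ copies of $R_7$ and an identity matrix. By Lemma 4.3(b), there are $c'>0$ and $\delta\le\varepsilon\rho/8$, independent of $d$, such that $\langle\operatorname{grad}F,\Delta\rangle\le-c'\|\Delta\|^2$ for $\|\Delta\|\le2\delta$. For large $d$, Lemma 4.1 gives the hypothesis of Lemma 4.4 with $\delta_1=\delta$. The neurons of the $R_7$ blocks have alignment $1/2$ at $v(R_*)$, and we conclude as before. □

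## 5 DISCUSSION

**Number of attractors.** The groups can be read off from $R_*$, since two distinct rows share a group exactly when their supports are disjoint. Different partitions therefore give different attractors, even after relabeling the neurons. In the regime of Theorem 3.1 there are at least $r!/(m!\,24^m)=r^{(3/4-o(1))r}$ of them. Up to relabeling, there is only one mean-aligned minimizer.

**Sharpness.** The alignment $2/\sqrt r$ cannot be lowered below $1/\sqrt r$ on $\mathcal M$. The exponent $1/\eta$ in part 2 also has the right order. At $W=v(R_*)$ and $x=t(w_1/\rho+e_d)$, the last coordinate of $\nabla_{w_1}\ell$ is $-\rho(2-\rho^2)t^2$. Take $t$ to be a large multiple of $\eta^{-1/2}$. By continuity and homogeneity, any sample within unit distance of this $x$ ejects SGD from a small ball around $v(R_*)$. Such a sample has probability $e^{-O(1/\eta)}$ at each step.

**What remains open.** The basins are open, so Gaussian initialization hits them with positive probability. We do not estimate that probability, and it may be very small. We do not settle $3\le r\le6$, or the limit $\sigma\to0$ at fixed $d$, where $D_B$ is no longer a perturbation. Conjecture 5.2 of Anonymous (2026) concerns planar mixtures and large width, and our results do not decide it.

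## APPENDIX OVERVIEW

Appendix A discusses related work. Appendix B states the facts we import and computes the drift. Appendix C constructs the attractors. Appendix D proves persistence, and Appendix E treats linear probes.

## A ADDITIONAL RELATED WORK

**Late-stage SGD.** The closest work is Anonymous (2026), from which we take the model, the local expansions and the block decomposition. Pashakhanloo & Zavatone-Veth (2026a) observe drifting orientations in ReLU autoencoders on isotropic data. Pashakhanloo & Zavatone-Veth (2026b) study a directed drift of scale in linear autoencoders. Azizian et al. (2024) use large deviations to describe transitions of SGD between components of the critical set. Our attractors lie in the same connected component of global minimizers as mean-aligned points, so no loss barrier separates them. Lemma 4.4 combines the perturbed test function method (Kushner, 1984) with an exponential drift bound in the style of Hajek (1982). Its quadratic corrector is of the kind used by Anonymous (2026).

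**Contrast functions.** The quartic contrast $\sum R_{ij}^4$ has no spurious local maxima on $\mathrm O(r)$ (Boumal, 2024; Jin, 2026). Our attractors rely on the kink of $|t|$, which that contrast lacks. Sharp local optima created by zero entries are familiar from $\ell_1$ dictionary learning (Gribonval & Schnass, 2009; Wang et al., 2019).

**Weighing matrices.** The matrix $2R_7$ is the classical weighing matrix on the complement of the Fano plane. Building transversal designs and their signings from generalized Hadamard matrices is also classical (Jungnickel, 1979; Gibbons & Mathon, 1995), and our family is an instance. The property we add is its rigidity. Curtis & Shader (2019) study a complementary condition, under which the zeros of an orthogonal matrix can be perturbed freely.

## B THE DRIFT IN HIGH DIMENSION

### B.1 Imported facts

Near $\mathcal M$, write $W=v+n$, where $v=\pi(W)$ is the nearest point of $\mathcal M$. The map $\pi$ is smooth.

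**Fact B.1** (Anonymous, 2026, Lemmas C.14, D.2, D.4, D.5 and Section D.2).

*(a) Near $\mathcal M$, $L$ is $C^2$ and $\mathbb Eg=\nabla L$. For $v\in\mathcal M$, the gradient $g(v;x)$ is almost surely normal to $\mathcal M$. The operator $H_v$ is positive definite and smooth in $v$.*

*(b) Uniformly over $v\in\mathcal M$ and tangent vectors $\tau$ at $v$,*
$$\nabla L(W)=H_vn+O(\|n\|^2),$$
$$\langle \mathrm d\pi(W)\nabla L(W),\tau\rangle=\tfrac12\langle n,(\nabla^\perp_\tau H)n\rangle+O(\|\tau\|\|n\|^3).$$

*(c) Consider the directions $[P,P]$ with $P=\binom BC$, $B\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{(d-r)\times r}$. The $B$-directions and the $C$-directions are two normal subspaces, each invariant under $H_v$ and $\Sigma_v$. Only these two blocks contribute to the trace in (1).*

These two subspaces do not depend on $v$. On them, the covariant derivative is the ordinary derivative.

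### B.2 Proof of Lemma 4.1

**1. The two blocks.** Let $y=R^\top z$, $D_y=\operatorname{diag}(\operatorname{sgn}y)$ and $M=\mathbb E|y||y|^\top$. Given the cluster, the coordinates of $y$ are independent. Hence $K=r(M+h_0I)\succeq r\lambda I$.

At $W=v(R)+[P,P]$, the odd part of the reconstruction is $(\rho^2QQ^\top+PP^\top)x$. If $\rho|y_j|>\|P\|\|x\|$ for all $j$, the even part is
$$\mathcal E(x)=\rho\,(QRD_yP^\top x+P|y|).$$
Both the even part and $\mathcal E$ are $O(\|P\|\|x\|)$ everywhere, so the remaining samples contribute $o(\|P\|^2)$ to their second moments. Odd and even functions are orthogonal, and $(1-\rho^2)\lambda_s=\lambda$. Therefore
$$L(W)=L(v(R))+\tfrac12\mathbb E\|\mathcal E\|^2+(\lambda-\sigma^2)\|C\|^2+o(\|P\|^2).$$

Put $\Xi_B=B|y|+RD_yB^\top z$. Since $\xi$ is centered and independent of $z$,
$$\mathbb E\|\mathcal E\|^2=\rho^2\big(\mathbb E\|\Xi_B\|^2+\operatorname{Tr}(CMC^\top)+\sigma^2\|C\|^2\big).$$
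The residual at $v(R)$ is $((1-\rho^2)z,\xi)$. The derivative of $\ell$ along $[P,P]$ is thus
$$-\rho\big((1-\rho^2)z^\top\Xi_B+(2-\rho^2)\xi^\top C|y|\big).$$
Set $\nu=(2-\rho^2)^2\sigma^2$. Using $\|[P,P]\|^2=2\|P\|^2$, we obtain the block operators:
$$\langle B,H_BB\rangle=\tfrac{\rho^2}2\mathbb E\|\Xi_B\|^2,\qquad\langle B,\Sigma_BB\rangle=\tfrac{\rho^2}2(1-\rho^2)^2\,\mathbb E(z^\top\Xi_B)^2,$$
$$H_CC=\tfrac{\rho^2}2C(M+h_0I),\qquad\Sigma_CC=\tfrac{\rho^2\nu}2CM .$$

**2. The $C$-block.** The operator $\Pi_C$ is right multiplication by $\frac\nu2\big(I-h_0(M+h_0I)^{-1}\big)$. Since $\operatorname{Tr}M=r\lambda_s$ is constant,
$$\operatorname{Tr}[(\partial_XH_C)\Pi_C]=-\tfrac14(d-r)\rho^2\nu h_0\,\partial_XF .$$
By (1), this block contributes $\omega\operatorname{grad}F$, where $\omega=(d-r)\nu h_0/16\ge(d-r)\sigma^2\lambda/16$.

**3. The $B$-block.** For $|a|\le1$, let $I_p=\int_0^\infty t^pe^{-(t-a)^2/2\sigma^2}\,dt$. Integration by parts, together with $\sigma\le1$ and $2t\le1+t^2$, gives
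$$I_{r+3}=aI_{r+2}+(r+2)\sigma^2I_{r+1}\le\tfrac12I_{r+3}+(r+\tfrac52)I_{r+1}.$$
So $I_{r+3}\le(2r+5)I_{r+1}$. The function $\|\Xi_B\|^2$ is positively homogeneous of degree two in $z$. Integrating each mixture component in polar coordinates yields
$$\mathbb E\|z\|^2\|\Xi_B\|^2\le(2r+5)\,\mathbb E\|\Xi_B\|^2 .$$
Hence $\Sigma_B\preceq(2r+5)H_B$, and $\operatorname{Tr}\Pi_B=\frac12\operatorname{Tr}(H_B^{-1}\Sigma_B)\le r^2(2r+5)/2$.

Next, let $p_R$ be the density of $y$. Then
$$\mathbb E\|\Xi_B\|^2=\int\big\|R^\top B|y|+D_yB^\top Ry\big\|^2p_R(y)\,dy .$$
The first factor is a polynomial in $R$. The second is a mixture of the densities $\mathcal N(\pm R^\top e_i,\sigma^2I)$. Differentiating one of these in direction $X$ multiplies it by a centered Gaussian variable with standard deviation at most $\|X\|/\sigma$. By Cauchy–Schwarz,
$$\big|\partial_X\mathbb E\|\Xi_B\|^2\big|=O_r(\|B\|^2\|X\|/\sigma).$$
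Since $\Pi_B\succeq0$, its trace bound and (1) give $\|D_B\|\le c_r/\sigma$. □

## C CONSTRUCTION OF THE ATTRACTORS

### C.1 Proof of Lemma 4.2(a)

**1. The matrix.** Let $\mathbb F$ be the field with $m$ elements, which contains $\mathbb F_8$. Let $\mathsf e(t)=(-1)^{\operatorname{Tr}_{\mathbb F/\mathbb F_2}t}$. Put
$$\mathbb V=\{q\in\mathbb F_8:q+q^2+q^4=0\}.$$
This is an additive group of order four that does not contain $1$. Let $\widehat{\mathbb V}$ be its group of $\pm1$-valued characters. For $t\in\mathbb F$, define $\chi_t\in\widehat{\mathbb V}$ by $\chi_t(q)=\mathsf e(qt)$. The trace form is nondegenerate, so $t\mapsto\chi_t$ is a surjective homomorphism.

Identify $\{1,\dots,r\}$ with $\mathbb F\times\widehat{\mathbb V}$ so that the first coordinate names the group. Define
$$(R_*)_{(a,u),(b,w)}=m^{-1/2}\,\mathsf e(ab)\,\mathbf 1\{uw=\chi_{ab}\}.$$
This matrix is symmetric, and each row has exactly one nonzero entry in each group of columns. For $b\ne b'$, the columns $(b,w)$ and $(b',w')$ share one nonzero position for each $a$ with $\chi_{a(b+b')}=ww'$. There are $m/4$ such $a$. This proves (2).

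**2. A Fourier identity.** Any $X$ supported on the support of $R_*$ can be written as
$$X_{(a,u),(b,w)}=(R_*)_{(a,u),(b,w)}\sum_{p\in\mathbb V}u(p)f_p(a,b).$$
Let $\hat f_p(a,s)=\sum_bf_p(a,b)\mathsf e(sb)$ and $t=a+a'$. Using $\mathbf 1\{uu'=\chi_{tb}\}=\frac14\sum_{q\in\mathbb V}u(q)u'(q)\mathsf e(qtb)$, we get
$$(XR_*^\top)_{(a,u),(a',u')}=\frac1{4m}\sum_{p,q\in\mathbb V}u(p+q)\,u'(q)\,\hat f_p\big(a,(1+q)t\big).\tag{3}$$
Take $f_0=1$ and all other $f_p=0$. Since $1+q\neq0$, (3) gives $R_*R_*^\top=I$.

**3. Rigidity.** Suppose $X$ is tangent, so that $XR_*^\top$ is skew-symmetric. Add (3) to its transpose and take the coefficient of $u(p+q)u'(q)$. With $c=1+q$,
$$\hat f_p(a,ct)+\hat f_p\big(a+t,(c+p)t\big)=0\qquad\text{for all }a,t\in\mathbb F .$$
Equivalently, for every $c\in1+\mathbb V$, the function $\hat f_p$ changes sign under the map
$$T_c(a,s)=\big(a+s/c,\ (1+p/c)s\big).$$
It suffices to write the identity as a composition of an odd number of these maps.

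If $p\ne0$, put $\alpha=1+p\in\mathbb F_8\setminus\{0,1\}$. Then $\alpha^7=1$ and $1+\alpha+\dots+\alpha^6=0$. Hence $T_1^7$ is the identity.

If $p=0$, then $T_c(a,s)=(a+s/c,s)$. The set $1+\mathbb V$ consists of the roots of $c^4+c^2+c+1=(c+1)(c^3+c^2+1)$. Let $c_1,c_2,c_3$ be the roots of the cubic. Their reciprocals are the roots of $t^3+t+1$, and so sum to zero. Hence $T_{c_1}T_{c_2}T_{c_3}$ is the identity.

In both cases $\hat f_p=-\hat f_p$. Thus $X=0$. □

### C.2 Proof of Lemma 4.2(b)

Index rows and columns by $\mathbb Z_7$. Every pair of rows has the form $\{i,i+s\}$ with $s\in\{1,2,4\}$. These rows share exactly the columns $i+s$ and $i+2s$, where the products of their entries are $-1/4$ and $1/4$. So $R_7$ is orthogonal. Every pair of columns arises once in this way, and so shares exactly two rows.

Let $X_{i,i+s}=f_s(i)(R_7)_{i,i+s}$, for $s\in\{0,1,2,4\}$, be a tangent vector with the same zeros. Linearizing the orthogonality of the two rows above, and of their two common columns, gives
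$$f_s(i)+f_0(i+s)=f_{2s}(i)+f_s(i+s),\qquad f_s(i)+f_{2s}(i)=f_0(i+s)+f_s(i+s).$$
Therefore $f_s(i)=f_s(i+s)$ and $f_{2s}(i)=f_0(i+s)$ for $s\in\{1,2,4\}$. All the values $f_s(i)$ are then equal, so $X$ is a multiple of $R_7$. The only tangent multiple is zero. □

### C.3 Proof of Lemma 4.3

The Euclidean gradient of $F$ is $2G\circ\psi'(R)$, where
$$G(R)=\psi(R)\operatorname{off}(K(R)^{-1}),\qquad\psi'(t)=\operatorname{erf}\big(t/(\sigma\sqrt2)\big).$$
Since $\psi$ is $1$-Lipschitz and $K\succeq r\lambda I$, the map $G$ is bounded and Lipschitz uniformly in $\sigma$. As $\sigma\to0$, the diagonal of $K$ is $1+h+O(\sigma^2)$, where $h=2r\lambda/(1-r\lambda)>0$. All constants in this proof depend only on $(r,\lambda)$.

**Part (a).** We first determine $G(R_*)$. The matrix $\psi(R_*)$ lies in $\operatorname{span}\{S,J\}$. By (2), $K(R_*)$ lies in the algebra $\operatorname{span}\{I,E,J\}$, and so does $\operatorname{off}(K(R_*)^{-1})$. Thus $G(R_*)\in\operatorname{span}\{S,J\}$. In particular,
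$$G(R_*)\circ\psi'(R_*)=\alpha_\sigma R_*\tag{4}$$
for a bounded scalar $\alpha_\sigma$.

As $\sigma\to0$, $K(R_*)$ tends to $K_0=(1+h)I+\frac14(J-E)$. From $SK_0=(1+h)S+\frac{m-1}4J$ and $JK_0=(h+m)J$, we get
$$SK_0^{-1}=\frac S{1+h}-\frac{m-1}{4(1+h)(h+m)}\,J .$$
Let $\mathcal Z$ be the set of zero positions of $R_*$. On $\mathcal Z$, removing the diagonal of $K_0^{-1}$ does not change this product. Hence $G_{ij}(R)\le-c_1<0$ on $\mathcal Z$ for small $\sigma$ and $\|\Delta\|$.

Orthogonality of $R$ and $R_*$ gives $R_*^\top\Delta+\Delta^\top R_*=-\Delta^\top\Delta$. By rigidity, the linear map $X\mapsto(X|_{\mathcal Z},R_*^\top X+X^\top R_*)$ is injective on $\mathbb R^{r\times r}$. Therefore, for small $\Delta$,
$$\max_{\mathcal Z}|\Delta_{ij}|\ge c_2\|\Delta\|.\tag{5}$$

The projection of $\Delta$ onto $T_R\mathrm O(r)$ is $\Delta-\frac12R\Delta^\top\Delta$. So
$$\langle\operatorname{grad}F(R),\Delta\rangle=2\sum_{i,j}G_{ij}(R)\psi'(R_{ij})\Delta_{ij}+O(\|\Delta\|^2).$$
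On the support of $R_*$, the entries stay away from zero, where $\psi'$ is Lipschitz uniformly in $\sigma$. By (4), these entries contribute $2\alpha_\sigma\langle R_*,\Delta\rangle+O(\|\Delta\|^2)$. This is $O(\|\Delta\|^2)$, because $\langle R_*,\Delta\rangle=-\frac12\|\Delta\|^2$.

On $\mathcal Z$ we have $R_{ij}=\Delta_{ij}$. Also $t\psi'(t)\ge\frac12|t|\min(1,|t|/\sigma)$, by concavity of $\operatorname{erf}$ on $[0,\infty)$. With (5), we conclude that
$$\langle\operatorname{grad}F(R),\Delta\rangle\le-c_3\|\Delta\|\min(1,\|\Delta\|/\sigma)+O(\|\Delta\|^2).$$
The last term is absorbed when $\|\Delta\|$ and $\sigma$ are small.

**Part (b).** Call the direct sum $R_*$, and regard the identity as a sum of $1\times1$ blocks. For a block $\beta$, set
$$(s_\beta,\theta_\beta)=\Big(2,\ \frac1{(2h+1)(h+4)}\Big)\ \text{ for }R_7,\qquad(s_\beta,\theta_\beta)=(1,0)\ \text{ otherwise}.$$

*1. Criticality.* The matrix $K(R_*)$ is invariant under permutations of the indices within each block. Hence $G(R_*)$ is constant on the support of each block. Since $\psi'(0)=0$,
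$$G(R_*)\circ\psi'(R_*)=-\bigoplus_\beta\gamma_\beta R_\beta$$
for some scalars $\gamma_\beta$. This matrix is normal to $\mathrm O(r)$, so $R_*$ is a critical point.

*2. The entries of $G(R_*)$.* At $\sigma=0$, the matrix $K$ is block diagonal, and an $R_7$ block gives $(h+\frac12)I+\frac12J$. In general, block $\beta$ of $K$ has row sums $h+s_\beta^2$, and its inverse has off-diagonal entries $-\theta_\beta$. It follows that $\gamma_\beta=3\theta_\beta+O(\sigma)$, and that $G_{ij}=-2\theta_\beta+O(\sigma)$ at the zeros inside an $R_7$ block.

For $\alpha\ne\beta$, we have $K_{\alpha\beta}=\psi(0)(s_\alpha+s_\beta)J+O(\sigma^2)$, with $\psi(0)=\sigma\sqrt{2/\pi}$. Expanding the inverse to first order gives
$$(K^{-1})_{\alpha\beta}=-\psi(0)\,p_{\alpha\beta}J+O(\sigma^2),\qquad p_{\alpha\beta}=\frac{s_\alpha+s_\beta}{(h+s_\alpha^2)(h+s_\beta^2)}>0 .$$
Thus $G_{ij}=-\psi(0)(6\theta_\beta+s_\alpha p_{\alpha\beta})+O(\sigma^2)$ for $i\in\alpha$ and $j\in\beta$.

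*3. The Hessian.* Let $X=R_*\Omega$ with $\Omega$ skew-symmetric, and let $X_{\rm in}$ be the block-diagonal part of $X$. The first-order change of $\psi(R)$ involves only $X_{\rm in}$, because $\psi'(0)=0$. Also $(\Omega^2)_{jj}=-\sum_iX_{ij}^2$. The chain rule therefore gives
$$\frac12\frac{d^2}{dt^2}F(R_*e^{t\Omega})\Big|_{t=0}=O(\|X_{\rm in}\|^2)+\sum_\beta\sum_{j\in\beta}\sum_i\big[G_{ij}\psi''((R_*)_{ij})+\gamma_\beta\big]X_{ij}^2 .$$
We have $\psi''(0)=\sqrt{2/\pi}/\sigma$, while $\psi''$ is bounded at the nonzero entries. Each diagonal block of $X$ is tangent at $R_\beta$, and it vanishes for a $1\times1$ block. By rigidity of $R_7$, all the terms involving $X_{\rm in}$ total at most $-(c_4/\sigma)\|X_{\rm in}\|^2$ for small $\sigma$.

For $i\in\alpha$ and $j\in\beta$ with $\alpha\ne\beta$, the coefficient of $X_{ij}^2$ is
$$3\theta_\beta-\tfrac2\pi(6\theta_\beta+s_\alpha p_{\alpha\beta})+O(\sigma).$$
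Since $12/\pi>3$, it is negative for small $\sigma$. The Hessian is thus negative definite. □

## D EXPONENTIAL PERSISTENCE: PROOF OF LEMMA 4.4

Constants here may depend on all the fixed parameters, but not on $\eta$ or $k$. Put $Z=1+\|x\|^2$, which has a finite exponential moment.

**1. Regularity of the sample gradient.** With $e_W=x-W\phi(W^\top x)$, column $j$ of the gradient is
$$g_j=-\phi(w_j^\top x)e_W-\mathbf 1\{w_j^\top x>0\}\langle w_j,e_W\rangle x+\lambda w_j .$$
If the indicator differs between $W=v+n$ and $v$, then $|v_j^\top x|\le\|n\|\|x\|$. Moreover, $\langle v_j,e_v\rangle=(1-\rho^2)v_j^\top x$. Near $\mathcal M$ we therefore have
$$g(W;x)=O(Z),\qquad g(W;x)-g(v;x)=O(\|n\|Z).\tag{6}$$

**2. A Lyapunov function.** Let $U(W)=\|R-R_*\|^2$, where $\pi(W)=v(R)$. Let $\tau$ be the gradient of $U$ along $\mathcal M$. On the normal space, let $\Gamma_v$ be the symmetric solution of
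$$H_v\Gamma_v+\Gamma_vH_v=-\tfrac12\nabla^\perp_\tau H .$$
It is smooth in $v$. We have $\tau=v(X)/\rho^2$, where $X$ is the tangent projection of $R-R_*$. The equation for $\Pi_v$ and (1) then give
$$\Lambda(v):=\operatorname{Tr}(\Gamma_v\Sigma_v)=-\tfrac12\operatorname{Tr}[(\nabla_\tau^\perp H)\Pi_v]=2\langle D(R),R-R_*\rangle .$$
By compactness, there is $\gamma>0$ with $\Lambda\le-3\gamma$ on $\{\delta_1^2\le U\le4\delta^2\}$. Choose $\kappa,\mu>0$ with $\kappa\operatorname{Tr}\Sigma_v\le\gamma$ and $H_v\succeq\mu I$ on $\mathcal M$.

Set $V_0=U+\langle n,(\Gamma_v+\kappa I)n\rangle$. By Fact B.1(b) and the choice of $\Gamma_v$,
$$\langle\nabla V_0,\nabla L\rangle=2\kappa\langle n,H_vn\rangle+O(\|n\|^3).$$
Choose $\zeta\le\delta_1$ so that, for $\|n\|\le2\zeta$, all the preceding statements hold and
$$\langle\nabla V_0,\nabla L\rangle\ge\kappa\mu\|n\|^2,\qquad\langle n,\nabla L\rangle\ge0,\qquad|V_0-U|\le\delta_1^2 .$$
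Define
$$V=V_0+4\delta^2\|n\|^4/\zeta^4,\qquad\mathcal D=\{\|n\|\le2\zeta,\ V\le3\delta^2\}.$$
Since $\nabla\|n\|^2=2n$, we still have $\langle\nabla V,\nabla L\rangle\ge\kappa\mu\|n\|^2$.

On $\mathcal D$ we have $U\le4\delta^2$ and $\|n\|\le\zeta$. Hence $\|W-v(R_*)\|\le2\sqrt2\,\delta+\zeta\le4\delta$. If also $V\le3\delta_1^2$, the same argument gives $\|W-v(R_*)\|\le4\delta_1$. We take $\mathcal U=\{\|n\|<\zeta,\ V<2\delta^2\}$.

**3. One step.** Let $W\in\mathcal D$, and let $\mathcal G=\{\eta Z\le\theta\}$. Choose the constant $\theta$ so that the step has length at most $\zeta$ on $\mathcal G$. Write $\Delta V=V(W-\eta g)-V(W)$ and $g_v=g(v;x)$.

The vector $g_v$ is normal, and $U$ is constant on normal fibers. Taylor's theorem and (6) give, on $\mathcal G$,
$$\Delta V/\eta=-\langle\nabla V(W),g\rangle+\eta\langle g_v,(\Gamma_v+\kappa I)g_v\rangle+O(\eta\|n\|Z^2+\eta^2Z^3).$$
The complement of $\mathcal G$ has probability $e^{-\Omega(1/\eta)}$. Hence
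$$\mathbb E[\mathbf 1_{\mathcal G}\Delta V/\eta]\le-\kappa\mu\|n\|^2+\eta(\Lambda+\gamma)+O(\eta\|n\|+\eta^2).$$

The vector $\nabla V(v)=\tau$ is orthogonal to $g_v$. So (6) also gives $\Delta V/\eta=O(\|n\|Z+\eta Z^2)$ on $\mathcal G$, and this is $O(Z)$ there. Using $e^t\le1+t+t^2e^{|t|}$, for all small $a>0$ we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}e^{a\Delta V/\eta}]\le1+a\,\mathbb E[\mathbf 1_{\mathcal G}\Delta V/\eta]+O\big(a^2(\|n\|^2+\eta^2)\big).$$
Fix $a$ small, and split the term $\eta\|n\|$ by Young's inequality. For small $\eta$,
$$\mathbb E[\mathbf 1_{\mathcal G}e^{a\Delta V/\eta}]\le1-\tfrac12a\kappa\mu\|n\|^2+a\eta(\Lambda+2\gamma).\tag{7}$$

Suppose $V(W)\ge2\delta_1^2$. If $U\ge\delta_1^2$, then $\Lambda\le-3\gamma$. Otherwise $V-U\ge\delta_1^2$, so $\|n\|$ is bounded below by a positive constant. In either case the right side of (7) is at most $1-a\gamma\eta$ for small $\eta$. Elsewhere in $\mathcal D$ it is at most $2$.

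**4. Iteration.** Let $\mathcal A_k$ be the event that $W_j\in\mathcal D$ and $\eta(1+\|x_j\|^2)\le\theta$ for all $j<k$. Put $u_k=\mathbb E[\mathbf 1_{\mathcal A_k}e^{aV(W_k)/\eta}]$. Step 3 gives
$$u_{k+1}\le(1-a\gamma\eta)u_k+2e^{2a\delta_1^2/\eta},$$
and therefore
$$u_k\le e^{2a\delta^2/\eta-a\gamma\eta k}+\frac2{a\gamma\eta}e^{2a\delta_1^2/\eta}.$$
Set $T=2\delta^2/\gamma$. By Markov's inequality, each of the following events has probability $O(\eta^{-1}e^{-a\delta_1^2/\eta})$:

- $\mathcal A_k\cap\{V(W_k)>3\delta^2\}$, for any $k$;
- $\mathcal A_k\cap\{V(W_k)>3\delta_1^2\}$, for any $k\ge T\eta^{-2}$.

On $\mathcal A_k$, the point $W_k$ is within $2\zeta$ of $\mathcal M$. It can thus lie outside $\mathcal D$ only if $V(W_k)>3\delta^2$. Take a union bound over these events and the failures of $\mathcal G$, for $k\le e^{c/\eta}$ with $c$ small. Step 2 converts the resulting bounds on $V$ into the claimed distances. □

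## E LINEAR PROBES

### E.1 Proof of Proposition 2.2

Fix a sign matrix $A\in\{\pm1\}^{r\times r}$. The function $R\mapsto\det(A\circ R)$ is real analytic on $\mathrm O(r)$. It is nonzero at signed permutations, which occur in both components, so its zero set is null. There are finitely many $A$, so $|R|$ is invertible for almost every $R$.

Let $\beta=|R|^{-1}(Y_1,\dots,Y_r)^\top$. The score $\sum_j\beta_j|y_j|$ is a linear probe, since $|t|=\phi(t)+\phi(-t)$. It differs from $Y$ by at most $\sigma\|\beta\|\|N\|$, where $N\sim\mathcal N(0,I_r)$. Thus the score converges to $Y$ in $L^2$ as $\sigma\to0$. Using $\mathbb Ee^{\|N\|^2/4}=2^{r/2}$, its error is at most $2^{r/2}\exp(-1/(4\sigma^2\|\beta\|^2))$. □

### E.2 Proof of Lemma 4.5

Write $W_*=v(R_*)$, $y=R_*^\top z$ and $\Phi(t)=(\phi(t),\phi(-t))$. The features at $W_*$ are $\Phi(\rho y)$. Constants depend only on $(r,\lambda)$.

**1. At the attractor.** Each group of axes carries eight clusters. Since $ES=J$, for each $j$ the means of $y_j$ on these clusters are $m^{-1/2}$, $-m^{-1/2}$ and six zeros.

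Take one group with each label. Independently for each $j$, draw eight Gaussians with these means and variance $\sigma^2$. Assign them to the eight clusters of the first group according to their means. Assign the same eight values to the clusters of the second group in the same way. Coordinates are independent within a cluster, so this produces correctly distributed samples $y^1,\dots,y^8$ and $\tilde y^1,\dots,\tilde y^8$. By construction,
$$\sum_{i=1}^8\Phi(\rho y^i)=\sum_{i=1}^8\Phi(\rho\tilde y^i).$$
No affine score can be positive on the first eight feature vectors and nonpositive on the other eight. The sixteen error probabilities therefore sum to at least one. Pairing off all the groups gives $\operatorname{Err}(W_*)\ge1/16$. Taking expectations in the same identity gives $\mathbb E[Y\Phi(\rho y)]=0$.

**2. Correlation nearby.** Let $\|W-W_*\|\le\varepsilon'\sigma$. Since $\mathbb Exx^\top\preceq I$,
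$$\mathbb E\|(W-W_*)^\top x\|^2\le(\varepsilon'\sigma)^2.\tag{8}$$
Let $\|\beta\|=1$. Given the cluster, $\langle\beta,\Phi(\rho y)\rangle$ is a sum of independent terms, one for each $j$. For each $j$, three quarters of the clusters have $y_j\sim\mathcal N(0,\sigma^2)$. The covariance of $(\phi(N),\phi(-N))$ is positive definite for $N\sim\mathcal N(0,1)$. Hence this score has standard deviation at least $c_5\sigma$.

By (8), the score at $W$ is within $\varepsilon'\sigma$ of it in $L^2$. For $\varepsilon'<c_5$, Step 1 then gives $\operatorname{Corr}(W)\le\varepsilon'/(c_5-\varepsilon')$.

**3. Error nearby.** By (8) and the bound on Gaussian densities, outside an event of probability $O(\sqrt{\varepsilon'})$ we have
$$\|(W-W_*)^\top x\|\le\sigma\sqrt{\varepsilon'}<\rho\min_j|y_j| .$$
In that case exactly one neuron of each pair is active.

For $s\in\{\pm1\}^r$, let $A_s$ have $j$th column $w_j$ if $s_j=1$, and $-w_{j+r}$ otherwise. Outside the exceptional event, there is an $s$ such that $A_s^\top x$ lies in the open orthant $\mathcal O_s$ and $\phi(W^\top x)=\Phi(A_s^\top x)$.

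Given the cluster, $A_s^\top x$ is Gaussian. Its mean is within $\varepsilon'\sigma$ of the mean of $\rho y$, and its covariance is $\sigma^2(\rho^2I+O(\varepsilon'))$. Its law is therefore within $O(\varepsilon')$ of the law of $\rho y$ in total variation.

Fix a probe, and let $\mathcal C_Y$ be the set of $t$ for which it outputs $Y$ on $\Phi(t)$. Its accuracy at $W$ is at most
$$O(\sqrt{\varepsilon'})+\sum_s\mathbb P(A_s^\top x\in\mathcal O_s\cap\mathcal C_Y)\le O(\sqrt{\varepsilon'})+\mathbb P(\rho y\in\mathcal C_Y)\le\tfrac{15}{16}+O(\sqrt{\varepsilon'}).$$
Choosing $\varepsilon'$ small proves both claims. □
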